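# The limit of perturbation analysis in neural mass models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cooray, Rosch and Friston described the oscillatory states of a cortical column by expanding a neural mass model to second order in the coupling strength, and proposed going on to higher orders. We determine how much higher orders can achieve. We study their noise-free model, with tanh potential coupling and polynomial current coupling in a fixed ratio. The wiring is assumed to contain all self-connections and a directed path through the oscillating populations, as in the canonical microcircuit. Consider a non-degenerate stable state in which $d$ populations oscillate. For almost every set of natural frequencies and almost every set of gains that makes the state stable, the expansions of its mean power and mean frequencies converge if $d=1$. If $d\ge2$ they diverge, with Gevrey order exactly $d$. In that case the best possible truncation has worst-case error $\exp(-r^{-1/d+o(1)})$ over coupling strengths in $(0,r]$, as $r\to0$. The same lower bound holds for any approximation that is holomorphic and uniformly bounded on the disc of radius $r$. The number of rhythms in a state therefore sets the accuracy with which perturbation analysis can describe it.

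# Introduction

Recordings from the cortex often contain several rhythms at once. Neural mass models attribute them to a few interacting populations within a cortical column. The canonical microcircuit (CMC) model has four such populations and is widely used to infer synaptic connectivity from EEG and MEG [1,2]. This inference needs a tractable map from connectivity to features of the data.

Cooray, Rosch and Friston [3] obtained such a map by treating the populations as weakly coupled oscillators and averaging over their phases. The amplitudes then descend a potential whose minima are oscillatory states. Their calculation stops at second order. They propose higher orders as the next step, in particular to describe interactions between columns. This raises two questions: does the expansion converge, and if not, how accurate can it be made?

Small divisors have been known to obstruct convergence since Poincaré [4]. For averaging, and for quasi-periodic motion in dissipative systems, there are upper bounds of Gevrey type, meaning that the $m$-th term grows at most like a power of $m!$ [5-7]. For weakly dissipative tori, the actual growth has been studied numerically [8]. The closest lower bounds concern Hamiltonian systems. Pérez-Marco showed that a single divergent Birkhoff normal form makes divergence typical [9]. Krikorian proved that divergence is typical, and showed that for generic twist maps the exponential estimate on the gaps between invariant curves is nearly sharp along a sequence of scales [10]. Fayad constructed explicit divergent examples [11]. In [10,11] the perturbation is chosen from an infinite-dimensional space. A neural mass model has a fixed nonlinearity and finitely many gains, so those results do not decide whether its expansion converges.

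Here we prove matching upper and lower bounds within this finite-parameter family. They concern time averages along actual trajectories, and the bound on accuracy holds at every sufficiently small scale. We know of no earlier matching bounds of this kind for a dissipative oscillator network with a prescribed nonlinearity.

# Methods

This section defines the model and states the results. The proofs are in the Appendix and proceed as follows:

- Approximate the state by functions that are holomorphic in the coupling on shrinking discs. This gives the upper bound, by a device also used in [6] (A1).
- Compute the high harmonics of the response of one population, using phase and isostable coordinates as in [12] (A2).
- Isolate the terms of the expansion that describe a feed-forward chain. They sum to a series with a pole at each resonance (A3).
- Show that the poles cannot cancel and that they force rapid growth (A4). Sweeping through resonances with a parameter is the mechanism of [4,11], and a related use of the maximum principle appears in [10].
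- Pass from the chain to almost every recurrent connectivity by polynomial inequalities, following the idea of [9] (A5).

## Equations of motion

Population $j=1,\dots,n$ has potential $q_j$, natural frequency $\omega_j>0$ and scaled current $v_j=\dot q_j/\omega_j$. With $z_j=q_j+\mathrm iv_j=R_je^{-\mathrm i\vartheta_j}$, the model of [3] is

$$\dot z_j=-\mathrm i\omega_jz_j+\mathrm i\varepsilon\omega_j\sum_i g_{ji}\,h(z_i),\qquad h(z)=S(q)+P(v).\tag{1}$$

Here $S=\tanh$, and $P$ is a real odd polynomial, as in the examples of [3]. The two small parameters of [3] are kept in a fixed ratio, which is absorbed into $P$.

A *wiring* specifies which gains $g_{ji}$ may be non-zero. It always includes the self-connections. "Almost every $g$" refers to Lebesgue measure on these gains.

## Adiabatic approximation

Write $\langle\cdot\rangle$ for an average over phases, and put

$$f(R)=\langle P(R\sin\theta)\sin\theta\rangle,\qquad \Omega(R)=-R^{-1}\langle S(R\cos\theta)\cos\theta\rangle .$$

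To first order, $\dot R_j=\varepsilon\omega_jg_{jj}f(R_j)$ and $\dot\vartheta_j=\omega_j(1+\varepsilon g_{jj}\Omega(R_j))$. Since $\tanh(t)/t$ is positive and has negative derivative for $t>0$, we have $\Omega<0$ and $\Omega'>0$ for $R>0$.

A *state* is a vector $R^*\in[0,\infty)^n$ of simple zeros of $f$. Population $j$ is *active* if $R_j^*>0$ and *silent* otherwise. The number of active populations, or rhythms, is $d$. The state is stable on the open set

$$\mathcal G=\{g:\ g_{jj}f'(R_j^*)<0\text{ for all }j\}.$$

We consider two features of a state. The first is its *mean power*, the time average of the squared EEG envelope $\sum_ja_j^2R_j^2$ of [3], with fixed non-zero lead-field weights $a_j$. The second is its vector of *mean frequencies*, the time averages of $\dot\vartheta_j$ for active $j$.

Let $c(\varepsilon)$ denote either feature. For each $\varepsilon$ one may use any trajectory whose initial amplitudes lie in a fixed small neighbourhood of $R^*$, and any limit point of its time averages. The results hold for all such choices.

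## Perturbation analysis

Fix $P$, the weights, the wiring and a state with $d\ge1$. Perturbation analysis gives a formal series $\sum c_m\varepsilon^m$, with truncations $T_N(\varepsilon)=\sum_{m<N}c_m\varepsilon^m$.

**Theorem 1 (upper bound).** *For almost every $\omega$, every $g\in\mathcal G$ and every $\delta>0$, there is a constant $C$ such that*

$$|c(\varepsilon)-T_N(\varepsilon)|\le (CN^{d+\delta}\varepsilon)^N\qquad(N\ge1,\ 0<\varepsilon\le1/C).\tag{2}$$

*If $d=1$, the series converges to $c(\varepsilon)$ for small $\varepsilon$.*

The lower bounds need the populations to communicate. We say that the wiring *links the state* if it contains a directed path, without repeated populations, that visits every active population.

**Theorem 2 (divergence).** *Let $d\ge2$ and let the wiring link the state. For almost every $\omega$ and almost every $g\in\mathcal G$, the following holds for both features. For every $\delta>0$ and all large $M$, some integer $m\in[M,M^{1+\delta}]$ satisfies*

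$$|c_m|\ge m^{(d-\delta)m}.\tag{3}$$

*Consequently the Gevrey order, $\limsup_m \log|c_m|/(m\log m)$, equals $d$.*

## Attainable accuracy

The error of the best truncation over a range of couplings is

$$\mathcal E(r)=\inf_N\ \sup_{0<\varepsilon\le r}|c(\varepsilon)-T_N(\varepsilon)|.$$

**Theorem 3 (accuracy).** *Under the assumptions of Theorem 2, for almost every $\omega$ and almost every $g\in\mathcal G$,*

$$\mathcal E(r)=\exp\!\big(-r^{-1/d+o(1)}\big)\qquad(r\to0).\tag{4}$$

*Moreover, fix $C_0$. Uniformly over all functions $F$ that are holomorphic and bounded by $C_0$ on $|\varepsilon|\le r$,*

$$\sup_{0<\varepsilon\le r}|c(\varepsilon)-F(\varepsilon)|\ge\exp\!\big(-r^{-1/d-o(1)}\big).$$

*Application to the canonical microcircuit*

The ten-connection CMC wiring used in dynamic causal modelling contains the path superficial pyramidal → spiny stellate → inhibitory → deep pyramidal. It therefore links every state. The example in [3] is

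$$P(v)=8v-\tfrac{40}{3}v^3+\tfrac{16}{5}v^5,\qquad f(R)=R(R^2-1)(R^2-4).$$

With inhibitory self-connections there are sixteen stable states, $R^*\in\{0,2\}^4$. One is rest. For almost all frequencies and gains, the others behave as follows.

| Rhythms | Number of states | Expansion | Best truncation error |
|---|---|---|---|
| 1 | 4 | convergent | $0$ for small $r$ |
| 2 | 6 | Gevrey order 2 | $\exp(-r^{-1/2+o(1)})$ |
| 3 | 4 | Gevrey order 3 | $\exp(-r^{-1/3+o(1)})$ |
| 4 | 1 | Gevrey order 4 | $\exp(-r^{-1/4+o(1)})$ |

# Discussion

The expansion of [3] can be continued to every order, and at weak coupling its error can be made smaller than any power of $\varepsilon$. For a typical linked state with several rhythms, the improvement ends at the level given by Eq. 4. A different choice of averaging variables cannot remove the divergence, because by Eq. 2 the coefficients are determined by the trajectories themselves. The theorems hold for any number of populations, so they also cover coupled columns whose wiring links the state. Each additional rhythm lowers the exponent $1/d$.

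The obstruction comes from the potential-to-current coupling, which on its own was found in [3] to leave the amplitudes unchanged through second order. The sigmoid generates harmonics of arbitrarily high order and also shifts the frequencies. As the coupling varies, these harmonics pass through resonances that accumulate at zero coupling.

The results are asymptotic, and we have not estimated the constants. They do not show that a second-order calculation is inadequate for any particular data set. They also do not address noise-driven exit times, commensurate frequencies or the exceptional null set of gains.

# Appendix

The letter $C$ denotes constants that may change from line to line. Vectors $k\in\mathbb Z^d$ are indexed by the active populations, whose frequencies form the vector $\bar\omega$. Subscripts $k,\hat k,l$ on periodic functions denote Fourier coefficients.

By the Borel–Cantelli lemma, almost every $\omega$ is Diophantine and satisfies, for every $\delta>0$, every $k\ne0$ and every silent $j$,

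$$|k\cdot\bar\omega|,\ \ |k\cdot\bar\omega\pm\omega_j|\ \ge\ C_\delta^{-1}|k|^{-\tau},\qquad \tau=d-1+\delta.\tag{A1}$$

We assume this throughout.

## A1. The expansion and its upper bound

*A1.1 The formal series*

Let $\vartheta$ collect the active phases. Let $y$ collect $R_j-R_j^*$ for active $j$ and $(q_j,v_j)$ for silent $j$. Eq. 1 becomes

$$\dot\vartheta=\bar\omega+\varepsilon F_1(\vartheta,y),\qquad \dot y=Jy+\varepsilon F_2(\vartheta,y).$$

The $F_i$ are analytic and linear in $g$. The skew matrix $J$ rotates the silent coordinates and vanishes on the others. A torus $\vartheta=\theta+\xi(\theta)$, $y=\eta(\theta)$ carries the motion $\dot\theta=\nu$ when

$$\nu+\nu\cdot\partial\xi=\bar\omega+\varepsilon F_1(\theta+\xi,\eta),\qquad(\nu\cdot\partial-J)\eta=\varepsilon F_2(\theta+\xi,\eta).\tag{A2}$$

We normalise by $\langle\xi\rangle=0$. Let $p$ take the mean of the active amplitude coordinates, so that Eq. A2 requires $pF_2=0$. This holds at $\xi=\eta=0$. Its derivative there with respect to $p\eta$ is the invertible matrix $\Lambda=\mathrm{diag}(\omega_jg_{jj}f'(R_j^*))$.

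There is thus a unique formal solution with $\xi,\eta=O(\varepsilon)$. At order $m$, Eq. A2 determines $\nu$, $\xi$ and $(1-p)\eta$ from lower orders, and $pF_2=0$ then determines $p\eta$. The coefficients are analytic in $\theta$ by Eq. A1. We define $\sum c_m\varepsilon^m$ to be $\nu$, or the torus average of $\sum a_j^2R_j^2$.

By induction, each term of order $m\ge1$ contains at most $2m-1$ factors $\Lambda^{-1}$. It is homogeneous of degree $m$ in $g$, because only $\varepsilon g$ enters Eq. 1. Hence

$$c_m(g)\prod_jg_{jj}^{2m}\ \text{ is a polynomial of degree at most }(2n+1)m.\tag{A3}$$

*A1.2 Holomorphic approximations*

We use the Banach algebra norms $\|F\|_s=\sum|F_k|e^{s|k|}$, with $s=\sigma$ and $s=2\sigma$ for a small $\sigma>0$. In either norm, $F_i(\theta+\xi,\eta)$ is holomorphic and bounded for $(\xi,\eta)$ near zero.

Put $Z=(\xi,(1-p)\eta)$. The implicit function theorem solves $pF_2=0$ for $p\eta$ as a holomorphic function of $Z$. Set $\nu=\bar\omega+\varepsilon\langle F_1\rangle$. In the remaining equations, keep the modes $|k|\le K$ and invert the left-hand sides. This defines a map $Z\mapsto\mathcal T_KZ$.

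Let $|\varepsilon|\le r_K=C^{-1}K^{-\tau-1}$. Replacing $\bar\omega$ by $\nu$ changes the retained divisors by at most half. So $\mathcal T_K$ is holomorphic on a fixed ball and is bounded there by $C|\varepsilon|K^\tau\le C/K$. By Cauchy's estimate, it is a contraction of the half ball, in both norms, for $K\ge K_0$.

Its fixed point $Z^K$ is holomorphic in $\varepsilon$ and real for real $\varepsilon$. It solves Eq. A2 with an error of at most $C|\varepsilon|e^{-\sigma K}$ in the $\sigma$-norm. Also $\|\mathcal T_{K+1}Z^K-\mathcal T_KZ^K\|_\sigma\le Ce^{-\sigma K}$, so the same bound holds for $Z^{K+1}-Z^K$. The features $c^K$ computed on these tori therefore satisfy

$$|c^{K+1}-c^K|\le Ce^{-\sigma K}\qquad(|\varepsilon|\le r_{K+1}).\tag{A4}$$

By Cauchy's estimate, each Taylor coefficient of $Z^K$ converges as $K\to\infty$, and each coefficient of the error tends to zero. By uniqueness, the coefficients of $c^K$ tend to the $c_m$.

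*A1.3 Actual trajectories*

Let $g\in\mathcal G$ and $0<\varepsilon\le r_K$. Using $Z^K$, write $\vartheta=\theta+\xi(\theta)$ and $y=\eta(\theta)+\zeta$. Then

$$\dot\theta=\nu+\varepsilon\,O(|\zeta|+e^{-\sigma K}),$$

$$\dot\zeta=J\zeta+\varepsilon\big[\partial_yF_2(\theta,0)+O(K^{-1}+|\zeta|)\big]\zeta+O(\varepsilon e^{-\sigma K}).$$

Along the uncoupled flow, the quadratic form $2\zeta\cdot\partial_yF_2(\theta,0)\zeta$ has average $2\sum_j\omega_jg_{jj}f'(R_j^*)|\zeta_j|^2$, which is negative definite. Since $\omega$ is Diophantine, its oscillating part is the derivative along that flow of an analytic quadratic form $-V_1(\theta,\zeta)$. For large $K$ and small $|\zeta|$, the function $V=|\zeta|^2+\varepsilon V_1$ thus satisfies

$$\dot V\le-C^{-1}\varepsilon V+C\varepsilon e^{-\sigma K}\sqrt V.$$

Every trajectory starting in a fixed neighbourhood of the state therefore eventually has $|\zeta|\le Ce^{-\sigma K}$ and $|\dot\theta-\nu|\le C\varepsilon e^{-\sigma K}$.

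For $0<|k|\le K$, integrate the time derivative of $e^{\mathrm ik\cdot\theta}$. This bounds the limiting time averages of $e^{\mathrm ik\cdot\theta}$ by $C|k|\varepsilon e^{-\sigma K}/|k\cdot\nu|\le Ce^{-\sigma K}$. The higher Fourier modes of the power sum to $O(e^{-\sigma K})$. Hence, for both features,

$$|c(\varepsilon)-c^K(\varepsilon)|\le Ce^{-\sigma K}\qquad(0<\varepsilon\le r_K).\tag{A5}$$

*A1.4 Proof of Theorem 1*

Take the largest $K$ with $2\varepsilon\le r_K$. Consider the increments $c^j-c^{j-1}$ for $j\ge K_0$, with $c^{K_0-1}=0$.

For $j\le K$, Eq. A4 bounds the Taylor remainder of the increment after $N$ terms by $Ce^{-\sigma j}(2\varepsilon/r_j)^N$. For $j>K$ we have $2\varepsilon>r_j$, and the same expression bounds the sum of its first $N$ terms. With $j=K+1$ it also bounds the error in Eq. A5. Thus

$$|c-T_N|\le(C\varepsilon)^N\sum_je^{-\sigma j}j^{(\tau+1)N}\le(CN^{d+\delta}\varepsilon)^N.$$

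If $d=1$, the divisors are bounded below for all $\nu$ in a fixed complex neighbourhood of $\bar\omega$. The argument then works on a disc independent of $K$, with $O(|\varepsilon|)$ in place of $O(1/K)$. By Eqs. A4 and A5, $c$ extends holomorphically to that disc. ∎

## A2. The response of one population

*A2.1 Coordinates near the cycle*

In its own time unit, an isolated active population with self-coupling $x$ has the vector field

$$X=v\partial_q+(-q+xh)\partial_v.$$

Write $R^*$ for its amplitude in the state. Section A1 with $n=d=1$ gives a cycle that is holomorphic in $x$ near zero, with frequency $\chi(x)=1+\Omega(R^*)x+O(x^2)$. Let $\Pi(x)$ be the mean of $R^2$ on this cycle.

In the coordinates $(\theta,\zeta)$ of A1.3 we have $X=\chi\partial_\theta+xY$, where $Y$ is holomorphic and vanishes on $\zeta=0$. Write $Y\zeta=Y_1(\theta,x)\zeta+O(\zeta^2)$. The Floquet exponent is

$$\lambda(x)=x\langle Y_1\rangle=f'(R^*)x+O(x^2).$$

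The function $I=\zeta\exp\big(-\frac x\chi\int_0^\theta(Y_1-\langle Y_1\rangle)\big)$ satisfies $XI=\lambda I+O(\zeta^2)$.

For any holomorphic $G$ we can solve

$$XW=x\big(G-\langle G|_{\zeta=0}\rangle\big)+O(\zeta^3),\qquad W=W_0+W_1\zeta+W_2\zeta^2,\quad\langle W_0\rangle=0.$$

Indeed, $W_0=O(x)$ is found by integration. For $j=1,2$ the equation reads $\chi W_j'+jxY_1W_j=xG_j$, with $G_j$ already known. An integrating factor reduces its solution to the Fourier multipliers $x/(\mathrm il\chi+j\lambda)$. These are holomorphic and bounded near $x=0$, including for $l=0$. At $x=0$ we obtain $W_1=\langle\partial_\zeta G\rangle/f'(R^*)$.

Taking $G=-Y\theta$ and $G=-R^2$ gives functions $\Phi=\theta+W$ and $\Psi=W$, respectively, with

$$X\Phi=\chi+O(\zeta^3),\qquad X\Psi=-x(R^2-\Pi)+O(\zeta^3).\tag{A6}$$

On the cycle, $\Phi=\theta$. At $x=0$, to first order in $\zeta$,

$$\Phi=\theta+\beta\zeta,\quad\Psi=\alpha\zeta,\qquad\beta=-\frac{\Omega'(R^*)}{f'(R^*)}\ne0,\quad\alpha=-\frac{2R^*}{f'(R^*)}\neq0.$$

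From now on, $W=\Phi$ for the frequency and $W=\Psi$ for the power. Define on the cycle

$$A=\partial_vI,\qquad B=\partial_v\Phi,\qquad D=\partial_vW,\qquad E=\partial_I(\partial_vW),$$

where $\partial_I$ refers to the coordinates $(\Phi,I)$. These functions are holomorphic on a fixed strip in $\theta$ and a fixed disc in $x$. At $x=0$, $B=-\cos\theta/R^*-\beta\sin\theta$. For the frequency $D=B$, while for the power $D=-\alpha\sin\theta$ at $x=0$.

*A2.2 High harmonics*

Fix $R>0$. In the upper half-plane, the poles of $S(R\cos\theta)$ nearest the real axis are $\pm\pi/2+\mathrm i\operatorname{arsinh}(\pi/2R)$, modulo $2\pi$. Shift the contour of a Fourier integral past them. If the integrand is $\pi$-periodic, the two residues are equal, and for large $|l|$ they dominate the remaining integral. Hence there is a $k_0>\deg P$ such that, for $|l|\ge k_0$,

$$\begin{aligned}|[S(R\cos\theta)]_l|,\ \ |[S'(R\cos\theta)\sin\theta]_l|&\ge e^{-C|l|}&&(l\text{ odd}),\\ |[S'(R\cos\theta)]_l|&\ge e^{-C|l|}&&(l\text{ even}).\end{aligned}\tag{A7}$$

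We take one $k_0$ that works for all active amplitudes.

**Lemma 1.** *For $|l|\ge k_0$, both $B_l$ and $D_l$ vanish at $x=0$, and $B_lD_{-l}+B_{-l}D_l=\gamma_lx^2+O(x^3)$. The $\gamma_l$ are real, the non-zero ones all have the same sign, and $|\gamma_l|\ge e^{-C|l|}$ for odd $l$.*

*Proof.* Put $G=XW$. Differentiating gives

$$\partial_vG=X\partial_vW+\partial_qW+xP'\partial_vW,\qquad\partial_qG=X\partial_qW-(1-xS')\partial_vW.$$

Eliminating $\partial_qW$ on the cycle gives

$$\chi^2D''+D=xS'D-x\chi(P'D)'+\chi(\partial_vG)'-\partial_qG.$$

By Eq. A6, the gradient of $G$ on the cycle is $0$ or $-2x(q,v)$. At first order in $x$, every forcing term other than $S'D$ is therefore a trigonometric polynomial of degree at most $\deg P$. So for $|l|\ge k_0$,

$$(1-l^2)D_l=x\,[S'(R^*\cos\theta)D|_{x=0}]_l+O(x^2),$$

and likewise for $B$. The number $s_l=[S'(R^*\cos\theta)\sin\theta]_l$ is imaginary, whereas $[S'(R^*\cos\theta)\cos\theta]_l$ is real. It follows that $(1-l^2)^2\gamma_l$ equals $2\alpha\beta|s_l|^2$ for the power, and is at least $2\beta^2|s_l|^2$ for the frequency. Eq. A7 completes the proof. ∎

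## A3. The terms contributed by a chain

Now let $d\ge2$. Relabel the linking path as $1\to2\to\dots\to b$, shortened so that $1$ and $b$ are active. Set every off-diagonal gain to zero except $w_j=g_{j+1,j}$ for $j<b$. This only selects certain monomials of $c_m(g)$; we return to the full wiring in A5. A hat omits population $b$, and we write $k=(\hat k,l)$.

*A3.1 The input to the last population*

The formal series $u=h(z_{b-1})$ and $\hat\nu$ depend only on the earlier populations. Since Eq. 1 is odd, $u$ changes sign when all phases advance by $\pi$. Thus $\langle u\rangle=0$.

Consider the Fourier modes with $k_1\ne0$. By induction, their part of $z_j$ is $O(\varepsilon^{j-1})$. Indeed, $\bar\omega\cdot\partial+\mathrm i\omega_j$ is invertible on these modes for $j\ge2$, and the self-connection adds a further factor $\varepsilon$. To leading order, each population therefore responds as a forced linear oscillator. This gives

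$$u_{\hat k}=\varepsilon^{b-2}w_1\cdots w_{b-2}\,U_{\hat k}+O(\varepsilon^{b-1}),\qquad U_{\hat k}=[h(R_1^*e^{-\mathrm i\theta})]_{k_1}\prod_{j=2}^{b-1}\frac{\omega_j^2\,t_j}{\omega_j^2-\varpi_j^2}.\tag{A8}$$

Here $\varpi_j=\sum_{i<j}k_i\omega_i$, with $k_i=0$ for silent $i$, and

$$t_j=\big[S'(R_j^*\cos\theta)+\mathrm i(\varpi_j/\omega_j)P'(R_j^*\sin\theta)\big]_{k_j}.$$

For silent $j$ we have $|t_j|\ge1$.

Call $k$ *admissible* if its entries have no common divisor, all have modulus at least $k_0$, the first and last are odd, and the others are even. The polynomial $P$ contributes nothing to harmonics of order $k_0$ or more. So Eq. A7 gives

$$|U_{\hat k}|\ge e^{-C|k|}\qquad(k\text{ admissible}).\tag{A9}$$

*A3.2 Second order in the last connection*

Put $x=\varepsilon g_{bb}$ and $w=w_{b-1}$. In the time $\omega_bt$, population $b$ follows $X+\varepsilon wu\,\partial_v$. On the formal torus, $\zeta=O(w)$. Averaging the time derivatives of $\Phi$ and $\Psi$ over the torus gives, by Eq. A6,

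$$\nu_b/\omega_b=\chi+\varepsilon w\langle u\,\partial_v\Phi\rangle+O(w^3),\qquad x\langle R_b^2\rangle=x\Pi+\varepsilon w\langle u\,\partial_v\Psi\rangle+O(w^3).$$

The terms linear in $w$ vanish, because $\langle u\rangle=0$.

On the torus, write $\Phi=\theta_b+\varepsilon w\phi+O(w^2)$ and $I=\varepsilon w\psi+O(w^2)$. With $\tilde\Delta_k=l\chi+\hat k\cdot\hat\nu/\omega_b$, the linearised equations are

$$\mathrm i\tilde\Delta_k\phi_k=u_{\hat k}B_l,\qquad(\mathrm i\tilde\Delta_k-\lambda)\psi_k=u_{\hat k}A_l.$$

The coefficient of $(\varepsilon w)^2$ in either average is therefore

$$\langle u(D'\phi+E\psi)\rangle=\sum_{k\ne0}u_{\hat k}u_{-\hat k}\left(-\frac{lB_lD_{-l}}{\tilde\Delta_k}+\frac{A_lE_{-l}}{\mathrm i\tilde\Delta_k-\lambda}\right).$$

Regard $x$ as a separate variable, and extract the coefficient of $\varepsilon^{2b-4}w_1^2\cdots w_{b-2}^2$, with all other gains to the power zero. This involves only finitely many orders of $u$ and $\hat\nu$. Put

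$$\Delta_k(x)=l(\chi(x)-1)+k\cdot\bar\omega/\omega_b.$$

Expanding the denominators about $\Delta_k$ gives a formal series

$$H(x)=\sum_mH_mx^m=\sum_{k\ne0}\sum_{s=1}^{2b}\left(\frac{\mathsf a_{ks}(x)}{\Delta_k^s}+\frac{\mathsf b_{ks}(x)}{(\mathrm i\Delta_k-\lambda)^s}\right).\tag{A10}$$

The numerators are holomorphic on a fixed disc and are bounded by $Ce^{-\sigma|k|}$, after decreasing $\sigma$. When $k_1\ne0$, only the leading term of Eq. A8 contributes. In that case only $s=1$ occurs, and $\mathsf a_{k1}=-l|U_{\hat k}|^2B_lD_{-l}$.

The earlier populations do not depend on $w$. So, up to a fixed non-zero factor, $H_m$ is the coefficient of a single monomial of $c_{m+m_0}(g)$. For the frequency of population $b$, the monomial is $w_1^2\cdots w_{b-1}^2g_{bb}^m$ and $m_0=2b-2$. For the power, it is $w_1^2\cdots w_{b-1}^2g_{bb}^{m-1}$ and $m_0=2b-3$.

## A4. Growth of the chain coefficients

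*A4.1 The residues are not too small*

For admissible $k$, the terms of the first kind in Eq. A10 that belong to multiples of $k$ sum to $-lx^2\Gamma_k/\Delta_k$, where

$$\Gamma_k(x)=x^{-2}\sum_{j\ne0}|U_{j\hat k}|^2B_{jl}D_{-jl}.$$

These functions are holomorphic and uniformly bounded on a fixed disc. By Lemma 1, the pairs $\pm j$ cannot cancel one another at $x=0$. With Eq. A9, this gives $|\Gamma_k(0)|\ge e^{-C|k|}$.

**Lemma 2.** *There is an $x_0>0$ such that, for almost every $\omega$ and all but finitely many admissible $k$, every zero $x\in[-x_0,x_0]$ of $\Delta_k$ satisfies $|\Gamma_k(x)|\ge\exp(-|k|\log^2|k|)$.*

*Proof.* We use the minimum modulus theorem [13]. Let $F$ be holomorphic on $|x|\le2ex_0$, with $F(0)=1$ and $|F|\le M$, and let $0<t<1$. Then $|F|\ge M^{-2-\log(3e/2t)}$ on $|x|\le x_0$, outside discs whose radii sum to at most $4tx_0$.

Apply this to $\Gamma_k/\Gamma_k(0)$ with $t=|k|^{-d-1}$. For large $|k|$, the required bound holds outside a set of real $x$ of length at most $C|k|^{-d-1}$.

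Now fix all frequencies except $\omega_b$, on which $\Gamma_k$ does not depend. The equation $\Delta_k(x)=0$ says that $\omega_b$ is a constant divided by $\chi(x)$. For $\omega_b$ in a bounded interval, this dependence on $x$ is Lipschitz, uniformly in $k$. The bad values of $\omega_b$ in that interval therefore have measure at most $C|k|^{-d-1}$, which is summable over $\mathbb Z^d$. The Borel–Cantelli lemma and Fubini's theorem finish the proof. ∎

*A4.2 A resonance at every scale*

Fix a small $\delta>0$. For large $K$, put

$$r=K^{-d+\delta},\qquad N=\lceil K^{1+\delta}\rceil,\qquad L=K^{1+2\delta}.$$

Let $K_*=K^{1-\delta/d}$ and $\mathcal B=\{y\in\mathbb R^d:|y|\le K_*,\ |y\cdot\bar\omega|\le K_*^{1-d}\}$. The volume of $\mathcal B$ is bounded below. By Eq. A1 with arbitrarily small exponent loss, its first minimum with respect to $\mathbb Z^d$ is at least $K^{-o(1)}$. Minkowski's second theorem bounds the product of the successive minima by $2^d/\mathrm{vol}\,\mathcal B$, so the last minimum is at most $K^{o(1)}$. Hence every translate of a dilate $K^{o(1)}\mathcal B$ contains an integer vector with any prescribed parities.

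Centre the translate at $Ky^*$, where $y^*\cdot\bar\omega=0$, $|y^*|=1/2$, and no entry of $y^*$ vanishes. We obtain a vector $k$ with the admissible parities, with $|k|\le K$, with all entries comparable to $K$, and with $|k\cdot\bar\omega|/|l|=o(r)$.

Divide $k$ by the greatest common divisor of its entries, which is odd. This preserves the parities and all ratios. We still have $|k|\to\infty$, by Eq. A1. So $k$ is admissible and satisfies Lemma 2 for large $K$. Since $\chi'(0)\ne0$, the function $\Delta_k$ has a real zero $x_k$ with

$$K^{-d-1}\le|x_k|\le r/2.$$

*A4.3 The pole forces a large coefficient*

On the disc $|x|\le C^{-1}|k'|^{-d-1}$, both denominators with index $k'$ have modulus at least $C^{-1}|k'|^{-d}$. So the terms with that index contribute at most $e^{-\sigma|k'|}(C|k'|)^{C(m+1)}$ to $|H_m|$. Let $H^L$ be the part of Eq. A10 with $|k'|\le L$. Summing gives, for large $K$,

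$$|H_m|\le(C(m+1))^{C(m+1)}\ \ (m\ge0),\qquad|H_m-H^L_m|\le1\ \ (m<N).\tag{A11}$$

Let $\mathcal N=\{k':0<|k'|\le L,\ |k'\cdot\bar\omega|\le C_1Lr\}$, with $C_1$ a large constant. For the other indices in $H^L$, both denominators have modulus at least $Lr$ on $|x|\le r$. By Eq. A1, the numbers $k'\cdot\bar\omega$ are separated by $C^{-1}L^{1-d-\delta}$. Hence $|\mathcal N|\le CL^{d+\delta}r\le\sqrt K$, provided $\delta$ is small.

Clear the nearby poles with

$$Q=\Delta_k\prod_{k'\in\mathcal N,\ k'\nparallel k}\Delta_{k'}^{2b}\ \prod_{k'\in\mathcal N}(\mathrm i\Delta_{k'}-\lambda)^{2b}.$$

Since $Lr\to0$, each factor has modulus at most one on $|x|\le r$. The product $QH^L$ is holomorphic on that disc and is bounded there by $K^C$.

At $x_k$, every factor other than $\Delta_k$ has modulus at least $K^{-C}$. There are two cases.

- If $k'\nparallel k$, then $\Delta_{k'}(x_k)=(lk'-l'k)\cdot\bar\omega/(l\omega_b)$ with $lk'-l'k\ne0$, and Eq. A1 applies.
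- Both $\Delta_{k'}(x_k)$ and $\lambda(x_k)$ are real, so $|\mathrm i\Delta_{k'}-\lambda|\ge|\lambda(x_k)|\ge|x_k|/C$.

Only the terms with denominator proportional to $\Delta_k$ survive in $QH^L$ at $x_k$. By Lemma 2,

$$|(QH^L)(x_k)|\ge K^{-C\sqrt K}\big(e^{-K\log^2K}-Ce^{-\sigma L}\big)\ge e^{-2K\log^2K}.$$

Let $T=\sum_{m<N}H^L_mx^m$. The holomorphic function $Q(H^L-T)$ vanishes to order $N$ at zero. It equals $QH^L$ at $x_k$, because $Q(x_k)=0$. The Schwarz lemma gives

$$e^{-2K\log^2K}\le2^{-N}\Big(K^C+\max_{|x|\le r}|T|\Big).$$

Thus $\max|T|\ge2^{N/2}$. By the second bound in Eq. A11, some $m<N$ has $|H_m|r^m\ge2^{N/3}$. The first bound in Eq. A11 then forces $m\ge K$. We have shown that, for all large $K$,

$$|H_m|\ge m^{m(d-\delta)/(1+\delta)}\quad\text{for some }m\in[K,K^{1+\delta}].\tag{A12}$$

## A5. Recurrent connectivity and the error bound

*A5.1 Proof of Theorem 2*

Return to the full wiring, with $t$ gains, and fix a closed cube $\mathcal Q\subset\mathcal G$. For the frequencies we use component $b$. We need two facts about a real polynomial $F$ of degree at most $s$.

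First, its coefficients are bounded by $C^s\sup_{\mathcal Q}|F|$. This follows from Bernstein's growth inequality in each variable and Cauchy's estimate. Second, the Remez inequality [14] states that every set $\mathcal S\subset\mathcal Q$ of positive measure satisfies

$$\sup_{\mathcal Q}|F|\le(4t|\mathcal Q|/|\mathcal S|)^s\sup_{\mathcal S}|F|.$$

Fix $\delta>0$. Apply Eq. A12 with a smaller value of $\delta$ and with $K_j=\exp((1+\delta)^j)$. By A3.2, for all large $j$ there is an $m_j\in[K_j,K_{j+1}]$ such that some monomial of $c_{m_j}(g)$ has a coefficient of modulus at least $m_j^{(d-\delta)m_j}$. The two facts, applied to the polynomial in Eq. A3, give

$$\big|\{g\in\mathcal Q:|c_{m_j}(g)|\le m_j^{(d-2\delta)m_j}\}\big|\le Cm_j^{-\delta/(2n+1)}.$$

The right-hand side is summable in $j$. So almost every $g\in\mathcal Q$ lies in only finitely many of these sets. For large $M$, every interval $[M,M^{(1+\delta)^2}]$ contains some $m_j$. Taking countably many cubes and a sequence $\delta\to0$ proves Eq. 3.

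Finally, letting $\varepsilon\to0$ in Eq. 2 gives $|c_m|\le(Cm^{d+\delta})^m$. The Gevrey order is therefore $d$. ∎

*A5.2 Proof of Theorem 3*

For the upper bound, take $N=\lfloor(eCr)^{-1/(d+\delta)}\rfloor$ in Eq. 2. The error is then at most $e^{-N}$.

For the lower bound, let $G=\sum G_m\varepsilon^m$ be a polynomial of degree at most $N$. Bernstein's growth inequality gives $|G(\varepsilon)|\le e^{CN\sqrt{|\varepsilon|/\rho}}\sup_{[0,\rho]}|G|$ for complex $|\varepsilon|\le\rho$. Cauchy's estimate on the circle of radius $\rho(m/N)^2$ then yields

$$|G_m|\rho^m\le(CN/m)^{2m}\sup_{[0,\rho]}|G|\qquad(1\le m\le N).\tag{A13}$$

Fix a small $\delta$, let $r$ be small, and put $M_0=r^{-1/(d-4\delta)}$. Suppose that $M\ge M_0$ and that $F$ is holomorphic on $|\varepsilon|\le r$, with $|F|\le C^M$ there. We claim that

$$\sup_{(0,r]}|c-F|\ge\exp(-M^{1+2\delta}).\tag{A14}$$

Choose $m\in[M,M^{1+\delta}]$ satisfying Eq. 3. By Cauchy's estimate, the $m$-th Taylor coefficient of $F$ has modulus at most $C^mm^{(d-4\delta)m}\le|c_m|/2$. Let $G$ be $T_{2m}$ minus the first $2m$ Taylor terms of $F$, and put $\rho=m^{-3d}\le r/2$. Eq. A13 gives

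$$\sup_{[0,\rho]}|G|\ge C^{-m}m^{-(2d+\delta)m}.$$

On $(0,\rho]$, Eq. 2 and Cauchy's estimate give $|c-F-G|\le C^mm^{-(4d-2\delta)m}$. Hence $\sup|c-F|\ge m^{-3dm}$, which proves Eq. A14. Taking $M=M_0$ and letting $\delta\to0$ proves the second assertion of the theorem.

It remains to treat the truncations. We may assume that $T_N$ has error at most one, so that it is bounded by a constant on $[0,r]$. Suppose that $N>M_0^{1+\delta}+1$. Then Eq. 3 holds for some $m\in[(N-1)^{1/(1+\delta)},N-1]$. This $m$ satisfies $m\ge M_0$ and $N/m\le2m^\delta$, so Eq. A13 gives

$$\sup_{[0,r]}|T_N|\ge(m^{d-3\delta}r/C)^m\ge(m^\delta/C)^m.$$

For small $r$ this contradicts boundedness. Thus $N\le M:=M_0^{1+\delta}+1$, and Bernstein's inequality gives $|T_N|\le C^M$ on $|\varepsilon|\le r$. Eq. A14 therefore applies to $T_N$. Letting $\delta\to0$ gives the lower bound in Eq. 4. ∎
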